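\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Sset}{\mathcal{S}}
\newcommand{\Orb}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\val}{\operatorname{val}}

\title{Approximation Schemes for Robust Quadratic Optimization\\ with Exchangeable Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study robust convex quadratic and conic quadratic constraints that are convex in a matrix-valued uncertain parameter. Such constraints are NP-hard in general. We prove that they admit a polynomial-time approximation scheme for every centrally symmetric convex uncertainty set that is invariant under permutations of the rows, using only linear optimization over the set. The same holds for separable convex constraints, such as sums of maxima or of exponentials. The proof rests on a dimension reduction for multivariate majorization: up to a factor $1+\eps$, such a set of $m\times k$ matrices is generated by one fixed section of dimension $O_{k,\eps}(\log m)$. For least-squares constraints we also give explicit inner and outer approximations of size $m^{O(1/\sqrt\eps)}$, written in terms of the support function. We show, without any complexity assumption, that no semi-definite formulation can improve the order of this exponent.
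\end{abstract}

\section{Introduction}
The data of an optimization model are rarely exact. Robust Optimization protects a constraint $f(y,\Delta)\le0$ on a decision $y\in\R^n$ by imposing it for every error $\Delta$ in an uncertainty set $\Z$. The result is called the robust counterpart (RC). We are interested in convex compact sets $\Z\subset\R^{m\times n}$ and in the RCs
\begin{subequations}\label{hard}
\begin{align}
\|(\bar A+\Delta)y\|_2^2+(\bar b+D\Delta a)^Ty+c&\le0\qquad\forall\Delta\in\Z,\label{quad}\\
\|(\bar A+\Delta)y\|_2+(\bar b+D\Delta a)^Ty+c&\le0\qquad\forall\Delta\in\Z,\label{conic}
\end{align}
\end{subequations}
where $\bar A\in\R^{m\times n}$, $D\in\R^{n\times m}$, $a,\bar b\in\R^n$ and $c\in\R$ are given. Robust least squares is the basic example. These constraints are convex in $\Delta$, so testing even one decision means maximizing a convex function over $\Z$.

Exact reformulations are known for particular sets, among them explicit lists of scenarios, single ellipsoids, entrywise boxes, and several norm balls \cite{book,EL,XCM,BC}. For intersections of concentric ellipsoids there is an approximation with a logarithmic guarantee \cite{BNR}. Methods for general sets include copositive relaxations \cite{MGH} and perspective reformulations \cite{BHPZ}.

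Our starting point is the work of Marandi, Ben-Tal, den Hertog and Melenberg \cite{MBHM}. Building on \cite{BHV}, they compute the support functions of matrix norm balls and of their intersections, sums and convex hulls. They show that the support function is all one needs for a quadratic constraint that is \emph{concave} in $\Delta$. For \eqref{hard} they obtain an inner approximation by replacing $\|\Delta y\|_2$ with $\Omega\|y\|_2$, where $\Omega$ bounds the spectral norm on $\Z$. Under a further semi-definiteness assumption they obtain an outer approximation by dropping this term. Both can be far from the RC. Already for a box, $\Omega\|y\|_2$ can exceed $\max_\Delta\|\Delta y\|_2$ by a factor $\sqrt n$.

This raises the question of when linear optimization over $\Z$ suffices to treat \eqref{hard} \emph{accurately}. Some structure is needed, because polynomially many oracle calls determine the radius of a general convex body in $\R^m$ only within a factor of order $\sqrt{m/\log m}$ \cite{BGK}. We show that one common kind of structure is enough. The rows of $\bar A$ are usually observations, and many error models do not refer to their order. We call a centrally symmetric set \emph{exchangeable} if it is invariant under row permutations. The balls of all five matrix norms in \cite{MBHM} are exchangeable, and so is everything built from them by intersections, sums and convex hulls.

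This paper makes four contributions. First, we prove a dimension reduction for multivariate majorization. It implies that, for fixed $k$ and $\eps$, every exchangeable set of $m\times k$ matrices is within a factor $1+\eps$ of the convex hull of polynomially many orbits.

Second, we obtain our main result, a polynomial-time approximation scheme for both constraints in \eqref{hard} and every exchangeable set. Given $y$, the scheme either certifies feasibility for $\Z$ or finds a violating scenario in $(1+\eps)\Z$. The number of columns $n$ is unrestricted, and the same $\Delta$ may appear in the quadratic and the linear term. For \eqref{conic} the scheme is randomized. It also covers all constraints
\begin{equation}\label{sep}
\sum_{i=1}^m f_i\bigl(y,\,Y(y)^T\Delta_i\bigr)\le0\qquad\forall\Delta\in\Z,
\end{equation}
where $\Delta_i\in\R^n$ is the $i$th row of $\Delta$, the matrix $Y(y)$ has a fixed number $k$ of columns, and each $f_i(y,\cdot)$ is convex on $\R^k$. The functions $f_i$ may all be different. Constraint \eqref{quad} is a special case with $Y(y)=[\,y\ \ a\,]$.

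Third, when the uncertainty enters only through $\Delta y$, as in least squares, we give an explicit convex system. It provides both an inner and an outer approximation within a factor $1+\eps$, and it contains $m^{O(1/\sqrt\eps)}$ copies of the support function, times the logarithm of a condition number.

Fourth, we show that every semi-definite formulation of this accuracy needs size $m^{\Omega(1/\sqrt\eps)}$ for some exchangeable polytope. The proof is a reduction from a recent bound of Pelleriti and Pokutta \cite{PP}.

The closest earlier work on the geometric side is by Chakrabarty and Swamy \cite{CS}. They approximate a monotone symmetric norm by polynomially many ordered norms, which is essentially the sign-invariant case $k=1$ of our first contribution. Kim, Tawarmalani and Richard \cite{KTR} use majorization to describe convex hulls of permutation-invariant sets. Both approaches rest on sorting. For $k\ge2$ the rows cannot be sorted, and majorization is no longer decided by partial sums \cite[Chapter 15]{MOA}. We replace sorting by peeling, a device used for robust coresets in \cite{AHY}.

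Our results concern complexity: the exponents are large, and we make no claim about practical running times. They do not cover the general Hadamard masks or the semi-definite intervals of \cite{MBHM}, which are not exchangeable.

Section \ref{sec:prel} fixes notation. Sections \ref{sec:dim} to \ref{sec:lower} contain the four contributions in order, and Section \ref{sec:app} gives applications. The lemmas are proved in Appendix \ref{app}.

\section{Preliminaries}\label{sec:prel}
Throughout, $m\ge3$ and $0<\eps\le1$. We write $\one$ for the all-ones vector, $e_i$ for the unit vectors, and $\Pi$ for an $m\times m$ permutation matrix. The support function of $\Z$ is $\delta^*_\Z(U)=\max_{\Delta\in\Z}\operatorname{trace}(U^T\Delta)$, and $\Z Y=\{\Delta Y:\Delta\in\Z\}$. For $X\in\R^{m\times k}$ we put
\[
\Orb(X)=\conv\{\pm\Pi X:\ \Pi\text{ a permutation matrix}\}.
\]
By Birkhoff's theorem, $PX\in\Orb(X)$ for every doubly stochastic $P$.

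A vector is \emph{sorted} if its entries are nonincreasing. We write $u\prec v$ if $u$ is a convex combination of permutations of $v$. For sorted vectors this holds if and only if the totals agree and each partial sum of $u$ is at most that of $v$ \cite{MOA}. If $u\prec v$, then $h(u)\le h(v)$ for every permutation-invariant convex $h$. If moreover $u,v,z$ are sorted, then $u^Tz\le v^Tz$.

\begin{definition}
A nonempty convex compact set $\Z\subset\R^{m\times n}$ is exchangeable if $-\Z=\Z$ and $\Pi\Z=\Z$ for every $\Pi$.
\end{definition}

As in \cite{book}, we measure accuracy by the size of the uncertainty set.

\begin{definition}
For $\rho>0$, let $\Y_\rho$ be the feasible set of the RC with uncertainty set $\rho\Z$. A set $\Sset$ is a $\vartheta$-tight inner approximation if $\Y_\vartheta\subseteq\Sset\subseteq\Y_1$, and a $\vartheta$-tight outer approximation if $\Y_1\subseteq\Sset\subseteq\Y_{1/\vartheta}$.
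\end{definition}

Our algorithms access $\Z$ through an oracle that returns a maximizer for $\delta^*_\Z(U)$. Running time counts oracle calls, evaluations of the constraint functions, and real arithmetic operations.

\section{Dimension reduction for matrix-valued uncertainty sets}\label{sec:dim}
In this section we show that the rows of any matrix with few columns can be merged into $O(\log m)$ groups of prescribed sizes, with almost no change to $\Orb(X)$. The following lemma is used to absorb the errors.

\begin{lemma}\label{lem:small}
Let $E\in\R^{m\times m}$ have zero row sums, and suppose that the absolute values of the entries in each row and in each column sum to at most $\theta$. If $\one^TEX=0$, then $EX\in2\theta\,\Orb(X)$.
\end{lemma}
\begin{proof} See Appendix \ref{app:small}. \end{proof}

Fix $k\ge1$ and $0<\gamma<1$, and set
\[
\eta=\frac{\gamma}{64(k+1)},\qquad q=\lceil(5/\eta)^k\rceil,\qquad Q=2q(k+1)\lceil4q/\eta\rceil .
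\]
Then $Q=(2k/\gamma)^{O(k)}$. Let $s_0=1$ and $s_j=2^{j-1}$ for $j\ge1$. Cut $1,\dots,m$ into consecutive \emph{blocks}: $Q$ blocks of size $s_0$, then $Q$ of size $s_1$, and so on, until the indices run out. The last block may be short. There are at most $Q(1+\log_2m)$ blocks. Let $M$ be the doubly stochastic matrix that replaces each row by the average over its block. It depends only on $m$, $k$ and $\gamma$.

\begin{theorem}\label{thm:dim}
For every $X\in\R^{m\times k}$ there is a permutation matrix $\Pi$ with
\[
(1-\gamma)\,\Orb(X)\subseteq\Orb(M\Pi X)\subseteq\Orb(X).
\]
\end{theorem}

\begin{proof}
The second inclusion holds for every $\Pi$. For the first, let $x_1,\dots,x_m\in\R^k$ be the rows of $X$.

\emph{Step 1: peeling.} We remove indices in stages $j=0,1,\dots$. Let $R_j$ be the set of indices left before stage $j$, and put
\[
C_j=\conv\{x_i:i\in R_j\},\qquad \mathcal D_j=C_j-C_j .
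\]
Partition $R_j$ into at most $q$ \emph{cells} such that $x_i-x_l\in\eta\mathcal D_j$ whenever $i$ and $l$ share a cell. This is possible because $C_j$ lies in a translate of $\mathcal D_j$, so an $\eta/2$-separated subset of $C_j$, in the norm with unit ball $\mathcal D_j$, has at most $(1+4/\eta)^k\le q$ points.

If $|R_j|\le Qs_j$, put $I_j=R_j$ and stop. Otherwise form a set $I_j$ of $Qs_j$ indices in three rounds.
\begin{enumerate}[(i)]
\item Repeat $N_j=Qs_j/(2k+2)$ times: among the remaining rows, remove the vertices of a simplex of maximum volume in their affine hull, padded arbitrarily to $k+1$ indices.
\item From each cell remove $Qs_j/(2q)$ further indices, or all that remain if there are fewer.
\item Remove arbitrary indices until $Qs_j$ have been removed.
\end{enumerate}

By Cramer's rule, every point of $C_{j+1}$ has barycentric coordinates in $[-1,1]$ with respect to each simplex from round (i). Subtract two such representations and average over the $N_j$ disjoint simplices. This writes every vector of $\mathcal D_{j+1}$ as
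\begin{equation}\label{spread}
\sum_{l\in I_j}c_lx_l,\qquad\text{with}\quad\sum_lc_l=0,\quad|c_l|\le\frac2{N_j},\quad\sum_l|c_l|\le2(k+1).
\end{equation}

\emph{Step 2: averaging.} List $I_0,I_1,\dots$ in this order, and list each $I_j$ cell by cell. This defines $\Pi$. Relabel the rows so that $\Pi=I$, and let $X'=MX$ have rows $x'_i$. Each $I_j$ is now a union of blocks.

Call $i\in I_j$ \emph{good} if its block lies within one cell of stage $j$, and \emph{bad} otherwise. There are no bad indices in $I_0$ or $I_1$, where the blocks are singletons. In general $I_j$ has at most $qs_j$ bad indices, and each cell has at most $2s_j$ of them.

Let $i\in I_j$ be bad, so that $j\ge2$. Let $G(i)$ be the set of good indices of $I_{j-1}$ that shared a cell with $i$ at stage $j-1$. Round (ii) did not exhaust that cell, because $i$ survived. Hence
\[
|G(i)|\ge\frac{Qs_{j-1}}{2q}-2s_{j-1}\ge\frac{Qs_{j-1}}{4q}.
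\]

\emph{Step 3: repairing the bad rows.} Define a symmetric matrix $P$ by $P_{il}=P_{li}=1/|G(i)|$ for bad $i$ and $l\in G(i)$, with all other off-diagonal entries zero. The off-diagonal entries of a bad row sum to $1$. Those of a good row in $I_{j-1}$ sum to at most
\[
qs_j\cdot\frac{4q}{Qs_{j-1}}\le\frac{8q^2}{Q}\le\eta .
\]
So we can choose the diagonal to make $P$ doubly stochastic.

Let $d_i$ be the $i$th row of $X-PX'$. There are three cases.
\begin{itemize}
\item If $i\in I_0$, then $x_i'=x_i$ and $P_{ii}=1$, so $d_i=0$.
\item If $i\in I_j$ is good and $j\ge1$, then $d_i=(x_i-x_i')+\sum_{l\ne i}P_{il}(x_i'-x_l')$. The first term is in $\eta\mathcal D_j$. So is the second, because the rows occurring in it lie in $C_j$. Hence $d_i\in2\eta\mathcal D_j$.
\item If $i\in I_j$ is bad, then the $i$th row of $PX'$ is an average of rows from the cell of $i$ at stage $j-1$. Hence $d_i\in\eta\mathcal D_{j-1}$, where $j-1\ge1$.
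\end{itemize}

\emph{Step 4: absorbing the errors.} Expressing each $d_i$ by \eqref{spread} gives $X-PX'=EX$, where $E$ has zero row sums and absolute row sums at most $4(k+1)\eta$. A column $l\in I_j$ is used only by the good rows of $I_{j+1}$ and the bad rows of $I_{j+2}$. Its absolute sum is therefore at most
\[
2Qs_j\cdot\frac{4\eta}{N_j}+4Qs_j\cdot\frac{2\eta}{N_j}=32(k+1)\eta=\frac\gamma2 .
\]
Also $\one^T(X-PX')=0$. Lemma \ref{lem:small} gives $X\in\Orb(X')+\gamma\Orb(X)$. The right-hand side is convex and invariant under every $\pm\Pi$, so it contains $\Orb(X)$. Comparing support functions yields $(1-\gamma)\Orb(X)\subseteq\Orb(X')$.
\end{proof}

The range of $X\mapsto MX$ has dimension $O_{k,\gamma}(\log m)$, so in it we can afford algorithms that are singly exponential in the dimension. The next lemma is of a known type; see \cite{Dadush} for a stronger construction of nets.

\begin{lemma}\label{lem:net}
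Let $C=-C\subset\R^d$ be convex and compact, with an oracle for linear maximization, and let $0<\gamma<1$. In time $(2/\gamma)^{O(d)}$ one can find answers of the oracle whose convex hull contains $(1-\gamma)C$.
\end{lemma}
\begin{proof} See Appendix \ref{app:net}. \end{proof}

\begin{theorem}\label{thm:orbits}
There is a constant $C(k,\eps)=(2k/\eps)^{O(k)}$ with the following property. Given an exchangeable $\Z\subset\R^{m\times n}$ and $Y\in\R^{n\times k}$, one can compute, in time $m^{C(k,\eps)}n^{O(1)}$, scenarios $\Delta^1,\dots,\Delta^N\in\Z$ with $N\le m^{C(k,\eps)}$ such that
\[
\Z Y\subseteq(1+\eps)\conv\{\Pi\Delta^jY:\ 1\le j\le N,\ \Pi\text{ a permutation matrix}\}.
\]
\end{theorem}

\begin{proof}
Take $\gamma=\eps/4$. The set $K=M\Z Y$ is centrally symmetric and lies in a known subspace of dimension at most $kQ(1+\log_2m)$. We can maximize linear functions over it, since $\delta^*_K(U)=\delta^*_\Z(M^TUY^T)$. Lemma \ref{lem:net} gives matrices $\Delta^j\in M\Z\subseteq\Z$ with $(1-\gamma)K\subseteq\conv\{\Delta^jY\}$.

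Let $X\in\Z Y$, and take $\Pi$ from Theorem \ref{thm:dim}. Since $\pm M\Pi X\in K$, the matrix $(1-\gamma)X$ is a convex combination of row permutations of elements of $K$. Finally, $(1-\gamma)^{-2}\le1+\eps$.
\end{proof}

\section{An approximation scheme for constraints that are convex in the uncertain parameters}\label{sec:scheme}
By Theorem \ref{thm:orbits}, it remains to test a constraint on a single orbit. For \eqref{sep} this is an assignment problem. The conic constraint is not separable and needs a further argument. The following theorem is the main result of the paper.

\begin{theorem}\label{thm:main}
Fix $k$ and $\eps$. For each of the following constraints there is a polynomial-time algorithm that, given an exchangeable set $\Z$ and a decision $y$, either asserts that $y\in\Y_1$ or returns a scenario in $(1+\eps)\Z$ at which $y$ violates the constraint.
\begin{enumerate}[(I)]
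\item For \eqref{sep}, and in particular for \eqref{quad}, the algorithm is deterministic and always correct.
\item For \eqref{conic}, it is randomized and makes a false assertion with probability at most $2^{-m}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(I) Apply Theorem \ref{thm:orbits} with $Y=Y(y)$. For each $j$, maximize the left-hand side of \eqref{sep} over the scenarios $(1+\eps)\Pi\Delta^j$. This is the linear assignment problem with weights $f_i\bigl(y,(1+\eps)Y^T\Delta^j_l\bigr)$, $1\le i,l\le m$. If some optimum is positive, return the corresponding scenario. Otherwise, the left-hand side is a convex function of $\Delta Y$ that is nonpositive on a set whose convex hull contains $\Z Y$. Hence $y\in\Y_1$.

(II) Put $\eps'=\eps/3$, so that $(1+\eps')^2\le1+\eps$. Apply Theorem \ref{thm:orbits} with $\eps'$ and $Y=[\,y\ \ a\,]$. By convexity it suffices, for each $\Delta=(1+\eps')\Delta^j$, to find a violation or to verify the constraint at all $\Pi\Delta$.

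Let $\mathcal L=\{(x,s):\|x\|_2\le s\}$ and $[(x,s),(x',s')]=ss'-x^Tx'$. This form is nonnegative on $\mathcal L\times\mathcal L$. Set
\[
r=\bar Ay,\qquad t=-\bar b^Ty-c,\qquad z=\Delta y,\qquad\beta(\Pi)=y^TD\Pi\Delta a,
\]
and let $\xi_0=(r,t)$ and $\xi(\Pi)=(\Pi z,-\beta(\Pi))$. The constraint at $\lambda\Pi\Delta$ reads $\xi_0+\lambda\xi(\Pi)\in\mathcal L$. Define
\[
g(\Pi)=[\xi_0+\xi(\Pi),\,\xi_0+\xi(\Pi)].
\]
We must verify that $\beta(\Pi)\le t$ and $g(\Pi)\ge0$ for all $\Pi$.

\emph{Preliminary tests.} For all $i\ne i'$ and $l\ne l'$, fix a pair of permutations that assign the rows $l,l'$ to the positions $i,i'$ in the two possible ways and agree elsewhere. Let $\mathcal T$ consist of these $O(m^4)$ permutations. Test the scenario $0$, the scenarios $\pm\Pi\Delta$ for $\Pi\in\mathcal T$, and $\Pi\Delta$ for a maximizer $\Pi$ of the linear function $\beta$. Return any violation. If there is none, then $\beta(\Pi)\le t$ for all $\Pi$, and $\mu=[\xi_0,\xi_0]^{1/2}$ satisfies $0\le\mu\le t$.

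\emph{Bounding the data.} Let $x_\perp$ be the component of $x$ orthogonal to $r$. For $\Pi\in\mathcal T$ we claim that
\begin{equation}\label{three}
|t\beta(\Pi)+r^T\Pi z|\le\mu^2,\qquad0\le g(\Pi)\le4\mu^2,\qquad\|(\Pi z)_\perp\|_2\le\mu .
\end{equation}
The first inequality is $[\xi_0,\xi_0\pm\xi(\Pi)]\ge0$. The second holds because $\xi_0\pm\xi(\Pi)$ lie in $\mathcal L$ and sum to $2\xi_0$. For the third, let $x=\Pi z$. The vectors $r-x$ and $r-x+2x_\perp$ have equal length, so
\[
2t\ge\|r+x\|_2+\|r-x+2x_\perp\|_2\ge2\|r+x_\perp\|_2 .
\]

Within a tested pair, $\Pi z$ changes by $\pm(z_l-z_{l'})(e_i-e_{i'})$. The vectors $e_1-e_2$, $e_2-e_3$, $e_1-e_3$ have squared length $2$, and their squared components along any unit vector sum to at most $3$. So one of them has a component of length at least $1$ orthogonal to $r$. By \eqref{three}, $|z_l-z_{l'}|\le2\mu$ for all $l,l'$.

Consequently $t\beta$ changes within a tested pair by at most $2\mu^2+2\sqrt2\mu\|r\|_2\le5\mu t$, so $\beta$ changes by at most $5\mu$. This also holds if $t=0$, since then $\xi(\Pi)=0$ on $\mathcal T$. The effect of a transposition on an affine function of $\Pi$ depends only on $i,i',l,l'$. Hence every transposition changes $\beta$ by at most $5\mu$, and $|\beta(\Pi)-\beta(I)|\le5m\mu$ for all $\Pi$.

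Since $\|\Pi z\|_2$ is constant, we can write
\[
g(\Pi)=\alpha(\Pi)+(\beta(\Pi)-\beta(I))^2
\]
with $\alpha$ affine. By \eqref{three}, a transposition changes $\alpha$ by at most $(4+25m^2)\mu^2$. If $\mu=0$, then $g$ is identically zero and we are done. So let $\mu>0$.

\emph{Minimizing $g$.} On permutation matrices, an affine function can be written as a constant plus $\sum_{i,l}c_{il}\Pi_{il}$, where $c$ vanishes on the first row and column. Each remaining $c_{il}$ is then the effect of a transposition. In this form, round the coefficients of $\alpha$ to multiples of $\sigma\mu^2$ and those of $\beta$ to multiples of $\sigma\mu$, where $\sigma=\eps'^2/(96m^2)$, keeping the constant $\beta(I)$ unchanged. This changes $g$ by at most $12m^2\sigma\mu^2=\eps'^2\mu^2/8$.

The rounded $g$ is a function of two linear forms in $\Pi$ with polynomially bounded integer coefficients. Any such function can be minimized over permutations in randomized polynomial time \cite{MVV,BO}. By repetition, we make the total failure probability over all $j$ at most $2^{-m}$. We obtain $\Pi^*$ with $g(\Pi^*)\le\min_\Pi g(\Pi)+\eps'^2\mu^2/4$.

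Test the scenario $(1+\eps')\Pi^*\Delta$ and return it if it is violated. Otherwise both terms on the right of
\[
\xi_0+\xi(\Pi^*)=\frac{\xi_0+(1+\eps')\xi(\Pi^*)}{1+\eps'}+\frac{\eps'}{1+\eps'}\,\xi_0
\]
lie in $\mathcal L$. Then $g(\Pi^*)\ge\eps'^2\mu^2/4$, and hence $\min_\Pi g(\Pi)\ge0$.
\end{proof}

\begin{remark}\label{rem:ell}
Suppose that the constraint is convex in $y$ for each $\Delta$, as in \eqref{hard}. A violating scenario then gives a hyperplane separating $y$ from $\Y_{1+\eps}$. Under the usual boundedness and interior assumptions, the ellipsoid method \cite{GLS} therefore finds in polynomial time a point of $\Y_1$ whose linear objective value is, up to a prescribed tolerance, at least as good as the optimum over $\Y_{1+\eps}$.
\end{remark}

\section{Explicit inner and outer approximations}\label{sec:explicit}
The scenarios in Theorem \ref{thm:orbits} depend on $y$, so they do not directly give a reformulation. In this section we make the scenarios decision variables. We consider
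\begin{equation}\label{one}
\sum_{i=1}^mf_i\bigl(y,(\Delta y)_i\bigr)\le0\qquad\forall\Delta\in\Z,
\end{equation}
where $\Z$ is exchangeable and each $f_i:\R^n\times\R\to\R\cup\{+\infty\}$ is jointly convex. This includes both constraints in \eqref{hard} when $D=0$; see Section \ref{sec:app}.

\medskip\noindent\textbf{Assumption (A).} There is a $\kappa\ge1$ such that, for all $y$,
\[
\kappa^{-1}\delta^*_\Z\bigl((e_1-e_m)y^T\bigr)\le\delta^*_\Z(\one y^T)\le\kappa\,\delta^*_\Z\bigl((e_1-e_m)y^T\bigr).
\]

Only $\log\kappa$ will enter the size. If $\Z$ is also invariant under sign changes of individual rows, then $\kappa=m$ works. Indeed, both support values then lie between $\delta^*_\Z(e_1y^T)$ and $m\,\delta^*_\Z(e_1y^T)$. If $\Z'\subseteq\Z\subseteq\theta\Z'$ for such a set $\Z'$, then $\kappa=\theta m$ works. In particular, (A) holds whenever $0$ is an interior point of $\Z$.

We need a fixed family of directions. The next lemma combines the sparsification idea of \cite{CS} with the classical square-root entropy bound for concave functions \cite{Bron}. We use it only as a tool.

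\begin{lemma}\label{lem:dir}
For $0<\eta\le1$ one can list a set $\mathcal V$ of $m^{O(1/\sqrt\eta)}$ sorted vectors $v$ with $\one^Tv=0$ and $\|v\|_1=2$ that has the following property. For every sorted $w\ne0$ with $\one^Tw=0$ there are $v\in\mathcal V$ and $\lambda>0$ with $v\prec\lambda w\prec(1+\eta)v$.
\end{lemma}
\begin{proof} See Appendix \ref{app:dir}. \end{proof}

Take $\eta=\eps/6$. Form the grid consisting of $0$ and the numbers $\pm\frac{\eta}{m\kappa}(1+\eta)^l$, $l=0,1,\dots$, up to the first absolute value $\bar s\ge\kappa/\eta$. For each $v\in\mathcal V$, write down the sequence
\[
-\bar s\one,\qquad v+s\one\ \ (s\text{ increasing through the grid}),\qquad\bar s\one .
\]
Let $\mathcal P$ be the set of pairs $(u,u')$ of neighbours in these sequences. Then
\[
|\mathcal P|\le m^{O(1/\sqrt\eps)}\log(2\kappa).
\]
Let $\Sset_\rho$ be the set of $y$ such that, for each $(u,u')\in\mathcal P$, there are $z,\alpha,\beta\in\R^m$ satisfying the convex system
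\begin{equation}\label{system}
\begin{gathered}
z_1\ge\dots\ge z_m,\qquad\rho\,\delta^*_\Z(uy^T)\le u^Tz,\qquad\rho\,\delta^*_\Z(u'y^T)\le u'^Tz,\\
f_i(y,z_l)\le\alpha_i+\beta_l\quad(1\le i,l\le m),\qquad\one^T\alpha+\one^T\beta\le0 .
\end{gathered}
\end{equation}

\begin{theorem}\label{thm:explicit}
Under Assumption (A), the feasible sets of \eqref{one} satisfy
\[
\Y_{1+\eps}\subseteq\Sset_{1+\eps/3}\subseteq\Y_1\subseteq\Sset_{1-\eps/3}\subseteq\Y_{1/(1+\eps)} .
\]
Thus \eqref{system} gives $(1+\eps)$-tight inner and outer approximations. They are conic quadratic, or semi-definite, whenever $\delta^*_\Z$ and the $f_i$ have such representations.
\end{theorem}

\begin{proof}
Since $(1+2\eta)/(1-2\eta)\le1+\eps$, it suffices to show that
\[
\Y_{\rho/(1-2\eta)}\subseteq\Sset_\rho\subseteq\Y_{\rho/(1+2\eta)} .
\]
Fix $y$. Put $F(x)=\sum_if_i(y,x_i)$ and $h(u)=\delta^*_\Z(uy^T)$. By duality for the assignment problem, the second line of \eqref{system} is solvable if and only if $F(\Pi z)\le0$ for all $\Pi$.

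The function $h$ is the support function of $\Z y$, and it is a permutation-invariant seminorm. For $v\in\mathcal V$, the first $m-1$ partial sums lie in $[1/m,1]$, so $v\prec e_1-e_m\prec mv$. Also $s\one\prec v+s\one$. With (A), this gives
\begin{equation}\label{compare}
h(\one)\le m\kappa\,h(v),\qquad h(v)\le\kappa\,h(\one),\qquad|s|\,h(\one)\le h(v+s\one).
\end{equation}

\emph{First inclusion.} Each pair in $\mathcal P$ can be labelled so that $h(u-u')\le\eta h(u')$. For the pairs containing $v$, take $u'=v$. For the end pairs, take $u'=\pm\bar s\one$. For the others, let $u'$ be the member with the smaller $|s|$. The three inequalities in \eqref{compare} cover these three cases in order.

Let $y\in\Y_{\rho/(1-2\eta)}$, and let $x$ maximize $u^Tx$ over $\Z y$. Since $u$ is sorted, we may take $x$ sorted. Then
\[
u'^Tx\ge h(u)-h(u-u')\ge(1-2\eta)h(u').
\]
So $z=\rho x/(1-2\eta)$ satisfies the first line of \eqref{system}. Moreover $F(\Pi z)\le0$ for all $\Pi$, by the choice of $y$. Hence $y\in\Sset_\rho$.

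\emph{Second inclusion.} Let $y\in\Sset_\rho$. Let $K$ be the convex hull of all permutations of the vectors $z$, taken over all pairs. Then $F\le0$ on $K$. It is enough to show that $\delta^*_K(x)\ge\rho h(x)/(1+2\eta)$ for every sorted $x$, because then $K\supseteq\frac{\rho}{1+2\eta}\Z y$.

For multiples of $\one$ this follows from the end pairs. Otherwise, after scaling, $x=w+s\one$ with $w$ sorted and $v\prec w\prec(1+\eta)v$ for some $v\in\mathcal V$. The vector $v+s\one$ is a nonnegative combination of the members of some pair. For the sorted vector $z$ of that pair,
\[
x^Tz\ge(v+s\one)^Tz\ge\rho\,h(v+s\one).
\]
On the other hand, by \eqref{compare},
\[
h(x)\le h\bigl((1+\eta)v+s\one\bigr)\le(1+\eta)h(v+s\one)+\eta|s|h(\one)\le(1+2\eta)h(v+s\one).\qedhere
\]
\end{proof}

\section{Lower bounds}\label{sec:lower}
We now show that the exponent in Theorem \ref{thm:explicit} has the right order. A set has a \emph{semi-definite formulation of size} $N$ if it is a projection of a set defined by linear equations and one linear matrix inequality of order $N$. We use the following result, which is \cite[Main Theorem 3(i)]{PP} with guarantees $(7/8,3/4)$.

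\begin{proposition}[Pelleriti and Pokutta]\label{prop:PP}
There are constants $c_0>0$ and $L$ such that, for every sufficiently large $\nu$, some binary $L\nu\times3\nu$ matrix $H$, with three ones per row and $L$ ones per column, has the following property. Let $\val_b(\tau)$ be the number of equations of $H\tau=b$ over $\mathbb F_2$ that $\tau$ satisfies. Let $K$ have a semi-definite formulation of size $N$. Suppose there are points $\pi_\tau\in K$ and affine functions $\phi_b$ such that
\begin{enumerate}[(a)]
\item $\phi_b(\pi_\tau)=\val_b(\tau)$ for all $b$ and $\tau$;
\item $\phi_b\le\frac78L\nu$ on $K$ whenever $\max_\tau\val_b(\tau)\le\frac34L\nu$.
\end{enumerate}
Then $N\ge e^{c_0\nu}$.
\end{proposition}

\begin{theorem}\label{thm:lower}
There are constants $c_1,\eps_0>0$ such that the following holds for $1/m\le\eps\le\eps_0$. There is an exchangeable polytope $\Z\subset\R^{m\times n}$, with $n=O(\eps^{-1/2}\log m)$, for which every semi-definite formulation of a $(1+\eps)$-tight inner approximation of
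\[
\|\Delta y\|_2\le1\qquad\forall\Delta\in\Z
\]
has size at least $m^{c_1/\sqrt\eps}$. The polytope has a linear formulation of size $O(nm^2)$ and satisfies (A) with $\kappa=m$.
\end{theorem}

\begin{proof}
\emph{The uncertainty set.} Let $d$ be the largest multiple of $6$ with $d\le2^{-9}/\sqrt\eps$. Put $\ell=\lfloor\log_4(m/d)\rfloor$ and $\nu=d\ell/6$. For small $\eps_0$ we have $\nu=\Theta(\eps^{-1/2}\log m)$, and Proposition \ref{prop:PP} applies.

Lay out consecutive intervals of rows: $d$ intervals of length $2\cdot4^j$ for each $j=0,\dots,\ell-1$, in this order. They use at most $d4^\ell\le m$ rows. Assign one interval to each of the $6\nu$ literals $l$ on the variables of $H$.

If the interval of $l$ has length $2\cdot4^j$, put $h_l=2^{-j}/\sqrt2$ and define two vectors in $\R^m$.
\begin{itemize}
\item $w_l$ equals $h_l$ on the first half of the interval, $-h_l$ on the second half, and $0$ elsewhere.
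\item $p_l$ equals $2h_l$ before the interval, $h_l$ on it, and $0$ after it.
\end{itemize}
Both $p_l$ and $p_l+w_l$ are nonnegative and sorted. The $w_l$ are orthonormal and are orthogonal to every $p_{l'}$. On an interval of length $2\cdot4^j$, the entries of $\sum_lp_l$ are at most $4d\,2^{-j}/\sqrt2$. Hence
\begin{equation}\label{pnorm}
\Bigl\|\sum_lp_l\Bigr\|_2^2\le96d^2\nu .
\end{equation}

The columns of $\Delta$ are indexed by sets $C$ of literals. We take the $3\nu$ complementary pairs and, for each equation, the eight clauses on its three variables. Let $\Z$ consist of the matrices whose column $C$ lies in the convex hull of all signed permutations of the vectors
\[
g_{C,l}=w_l+\sum_{l'\in C}p_{l'},\qquad l\in C .
\]
This set is exchangeable and invariant under row sign changes. Birkhoff's theorem gives a linear formulation of size $O(m^2)$ for each column. Put $R(y)=\max_{\Delta\in\Z}\|\Delta y\|_2$.

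\emph{Decisions from instances.} Given $b$, call a clause \emph{present} if it excludes one of the four local assignments that violate its equation. Every literal lies in exactly $2L$ present clauses, and $\tau$ satisfies $3L\nu+\val_b(\tau)$ present clauses. Let $\omega=1/(64L)$. Define $y^b$ to be $1$ on complementary pairs, $\omega$ on present clauses, and $0$ elsewhere. Put
\[
x=(1+2L\omega)\sum_lp_l,\qquad T=\|x\|_2^2+3\nu .
\]

All $g_{C,l}$ are nonnegative and sorted. By convexity and the rearrangement inequality, $R(y^b)$ is attained by choosing one unpermuted vector $g_{C,l}$ in each column. The choices in the complementary pairs define an assignment $\tau$. Let $\tau_l\in\{0,1\}$ be the truth value of $l$, and let $n_l\le2L$ count the present clauses that choose $l$. Then $\Delta y^b=x+\sum_l(\tau_l+\omega n_l)w_l$.

The sum $\sum_l\tau_ln_l$ is at most the number of satisfied present clauses, and $\sum_ln_l^2\le8L^2\nu$. Therefore, if $\max_\tau\val_b(\tau)\le\frac34L\nu$, then
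\[
R(y^b)^2\le T+2\omega\cdot\tfrac{15}4L\nu+8\omega^2L^2\nu .
\]
By the inequality of arithmetic and geometric means,
\begin{equation}\label{sound}
\sqrt T\,R(y^b)\le T':=T+\omega\bigl(3+\tfrac{13}{16}\bigr)L\nu .
\end{equation}
From \eqref{pnorm} we get $T'\le2^7d^2\nu$, and hence $\eps T'\le2^{-11}\nu\le\omega L\nu/16$.

\emph{The reduction.} Suppose that $\Y_{1+\eps}\subseteq\Sset\subseteq\Y_1$ and that $\Sset$ has a formulation of size $N$. By conic duality, its polar $K=\{\pi:\pi^Ty\le1\ \forall y\in\Sset\}$ has a formulation of size at most $N+1$; see \cite{GPT}.

For an assignment $\tau$, let $u_\tau=x+\sum_l\tau_lw_l$, so that $\|u_\tau\|_2^2=T$. Let $\Delta^\tau\in\Z$ have columns $g_{C,l}$, where $l$ is a true literal of $C$ if there is one. Since $\Sset\subseteq\Y_1$, the point $\pi_\tau=(\Delta^\tau)^Tu_\tau/\sqrt T$ lies in $K$. By orthogonality,
\[
\sqrt T\,\pi_\tau^Ty^b=T+\omega\bigl(3L\nu+\val_b(\tau)\bigr).
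\]
So $\phi_b(\pi)=(\sqrt T\,\pi^Ty^b-T)/\omega-3L\nu$ satisfies (a).

Since $\Y_{1+\eps}\subseteq\Sset$, every $\pi\in K$ has $\pi^Ty^b\le(1+\eps)R(y^b)$. For $b$ as in (b), inequality \eqref{sound} gives
\[
\phi_b(\pi)\le\tfrac{13}{16}L\nu+\eps T'/\omega\le\tfrac78L\nu .
\]
Thus $N+1\ge e^{c_0\nu}=m^{\Omega(1/\sqrt\eps)}$.
\end{proof}

By scaling, the same bound holds for outer approximations. In particular, no family of formulations has size polynomial in both $m$ and $1/\eps$.

The next proposition shows that a much smaller symmetry group cannot replace exchangeability. It adapts the hiding argument of \cite{BGK}.

\begin{proposition}
Let $G$ be a group of $m\times m$ permutation matrices, and let $\vartheta\ge1$. Suppose that a deterministic algorithm, given $t$ and any $G$-invariant convex compact $\Z=-\Z\subset\R^m$, makes at most $N\ge1$ oracle calls and correctly asserts either $\max_\Z\|\Delta\|_2\le t$ or $\max_{\vartheta\Z}\|\Delta\|_2>t$. Then
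\[
\vartheta\ge\Gamma:=\sqrt{\frac{m}{2\ln(4N|G|)}} .
\]
\end{proposition}

\begin{proof}
Suppose $\vartheta<\Gamma$, and run the algorithm on the unit ball $B$ with $t=\vartheta$. It must make the first assertion. For a unit vector $u$ and a uniformly random unit vector $s$, we have $\Pr(|u^Ts|\ge1/\Gamma)\le2e^{-m/(2\Gamma^2)}$. By a union bound, some unit $s$ satisfies $|u^T\Pi s|\le\|u\|_2/\Gamma$ for every query $u$ and every $\Pi\in G$. The same answers are then valid for $\conv(B\cup\pm\Gamma Gs)$, where the first assertion is false.
\end{proof}

Every primitive permutation group other than the symmetric and alternating groups has order less than $50m^{\sqrt m}$ \cite{Maroti}. For all these groups, polynomially many calls leave a factor of at least $m^{1/4-o(1)}$.

\section{Applications}\label{sec:app}
\subsection{Least squares}
Consider $\min_y\max_{\Delta\in\Z}\|(\bar A+\Delta)y\|_2$, where the last column holds the responses and $y_n=-1$. In epigraph form this is \eqref{one}, with an extra variable $t\ge0$ and with $f_i$ the closure of $((\bar Ay)_i+z)^2/t-t/m$. After a shift of $\alpha$, the second line of \eqref{system} becomes
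\[
\bigl((\bar Ay)_i+z_l\bigr)^2\le t(\alpha_i+\beta_l),\qquad\alpha_i+\beta_l\ge0,\qquad\one^T\alpha+\one^T\beta\le t .
\]
Since $\Z=-\Z$, the norm $\|\Delta y\|_2$ never exceeds the worst-case residual. So enlarging $\Z$ by a factor $1+\eps$ increases that residual by at most the same factor. Theorem \ref{thm:explicit} therefore gives upper and lower bounds that are each within a factor $1+\eps$ of the robust optimal value.

This applies to any intersection of spectral, nuclear, Frobenius, $\ell_1$ and $\ell_\infty$ balls centred at the origin. It also applies to the regression model of \cite{MBHM}, whose uncertainty set has the form
\[
\Z=\Bigl\{\Delta:\ |\Delta_{ij}|\le\bar\rho_j\ \ \forall i,j,\quad\Bigl|\sum_{j\in J}\sum_{i=1}^m\Delta_{ij}\Bigr|\le\rho_0\Bigr\}.
\]
Here (A) holds with $\kappa=m\max\{1,\,m\sum_{j\in J}\bar\rho_j/\rho_0\}$. The outer approximation of \cite{MBHM} is unavailable for the instance studied there, because its semi-definiteness assumption fails. Theorem \ref{thm:explicit} needs no such assumption.

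\subsection{Other convex losses}
Theorem \ref{thm:explicit} also covers weighted least squares, sums of exponentials, and hinge, logistic and quantile losses with arbitrary labels. Theorem \ref{thm:main} and Remark \ref{rem:ell} cover models with a fixed number of weight vectors $y^1,\dots,y^k$ that share one uncertain data matrix. Examples are multi-response regression, multi-class logistic regression, and the sum-of-maxima constraint
\[
\sum_{i=1}^m\max_{1\le j\le k}\bigl\{(\bar A_i+\Delta_i)^Ty^j+b_{ij}\bigr\}\le t\qquad\forall\Delta\in\Z .
\]

\appendix
\section{Proofs}\label{app}
\subsection{Proof of Lemma \ref{lem:small}}\label{app:small}
Let $F=(I-\one\one^T/m)E$. Then $FX=EX$. All row and column sums of $F$ vanish, and its absolute row and column sums are at most $2\theta$. So the positive and negative parts of $F$ have the same row sums and the same column sums, all at most $\theta$.

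Add to both parts one nonnegative matrix that raises all these sums to $\theta$. It exists because the row deficits and the column deficits have the same total. Hence $F=\theta(P_1-P_2)$ with $P_1,P_2$ doubly stochastic, and $FX\in2\theta\,\Orb(X)$.\qed

\subsection{Proof of Lemma \ref{lem:net}}\label{app:net}
Let $h=\delta^*_C$. For $i=1,\dots,d$, choose $u_i\ne0$ orthogonal to $p_1,\dots,p_{i-1}$. If $h(u_i)>0$, let $p_i\in C$ be a maximizer. Otherwise let $p_i=u_i$, which is orthogonal to $C$. The $p_i$ form a basis of $\R^d$, and those of the first kind form a basis of the span of $C$.

If $x=\sum_ic_ip_i\in C$, then applying $u_i$ gives $|c_i|\le1+\sum_{l>i}|c_l|$. Hence $\sum_i|c_i|\le2^d$. Restricting to the span of $C$ and using these coordinates, we may assume that $\|u\|_\infty\le h(u)\le2^d\|u\|_\infty$.

Call $\mathcal N$ a $\theta$-net for a norm if every point of the unit ball is within distance $\theta$ of $\mathcal N$. If $\mathcal N$ is a $\frac12$-net, then $\mathcal N+\frac12\mathcal N+\dots+2^{1-j}\mathcal N$ is a $2^{-j}$-net.

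Consider the norms $h_t=\max\{\|\cdot\|_\infty,2^{t-d}h\}$ for $0\le t\le d$. They satisfy $h_0=\|\cdot\|_\infty$, $h_d=h$, and $h_t\le h_{t+1}\le2h_t$. We construct for each a $\frac12$-net of at most $10^d$ points, starting from $\{-1,0,1\}^d$.

Given the net for $h_t$, form the sum above with $j=5$. This is a $\frac1{16}$-net for $h_{t+1}$. Discard its points of norm above $\frac{17}{16}$, and greedily select a maximal $\frac14$-separated subset of the rest. The result is a $\frac12$-net for $h_{t+1}$, and by comparing volumes it has at most $10^d$ points.

Finally, form a $\gamma/2$-net for $h$ of size $(2/\gamma)^{O(d)}$, and call the oracle at each of its points. Let $h(u)=1$, let $u'$ be a net point with $h(u-u')\le\gamma/2$, and let $x$ be the answer at $u'$. Then $u^Tx\ge h(u')-\gamma/2\ge1-\gamma$. So the convex hull of the answers contains $(1-\gamma)C$.\qed

\subsection{Proof of Lemma \ref{lem:dir}}\label{app:dir}
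Let $\Lambda$ interpolate the partial sums of $w$ linearly on $[0,m]$. It is concave, positive in the interior, and zero at both ends. Thus $\Lambda(x)=\min_i\{a_i(m-x)+b_ix\}$ with $a_i,b_i\ge0$. In the variable $\tau=\ln(x/(m-x))$, put
\[
g(\tau)=\ln\frac{\Lambda(x)}{m-x}=\min_i\ln(a_i+b_ie^\tau).
\]
Each function in the minimum has first derivative in $[0,1]$ and second derivative at most $\frac14$. Following \cite{LL}, we regularize $g$ by
\[
F(t)=\max_\tau\{g(\tau)-(\tau-t)^2/2\}.
\]
Then $F$ is nondecreasing and $1$-Lipschitz, and $F(t)+t^2/2$ is convex. The function $F(t)-t^2/2$ is concave, because it is the maximum over $\tau$ of the jointly concave function $(g(\tau)-\tau^2/8)-(\frac38\tau^2-\tau t+t^2)$.

Scale $w$ so that $F(0)=0$. Put $\sigma=\sqrt\eta/2$, and let $n_l=\lfloor F(l\sigma)/\sigma^2\rfloor$ for $|l|\le\lceil(\ln m+2)/\sigma\rceil$. Then $n_0=0$, $0\le n_1\le1/\sigma$, and $|n_{l+1}-2n_l+n_{l-1}|\le2$. There are $m^{O(1/\sqrt\eta)}$ such integer sequences. Define
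\[
\hat g(\tau)=\min_l\{\sigma^2n_l+(\tau-l\sigma)^2/2\}-\sigma^2/6 .
\]

We claim that $g-\frac76\sigma^2\le\hat g\le g$ for $|\tau|\le\ln m$. The lower bound follows from the definition of $F$. For the upper bound, let $p\in[0,1]$ be the derivative at $\tau$ of a function attaining the minimum in $g$. Then $g(\tau+s)\le g(\tau)+ps+s^2/8$ for all $s$. Choose $l$ with $l\sigma=\tau-p+e$ and $|e|\le\sigma/2$. We get
\[
F(l\sigma)+(\tau-l\sigma)^2/2\le g(\tau)+\max_s\{es-\tfrac38s^2\}\le g(\tau)+\sigma^2/6,
\]
which proves the claim.

Set $\hat\Lambda(x)=(m-x)\exp\hat g(\tau)$ at $x=1,\dots,m-1$, and $\hat\Lambda(0)=\hat\Lambda(m)=0$. Since $\exp(\frac76\sigma^2)\le1+\eta$, we have $\hat\Lambda\le\Lambda\le(1+\eta)\hat\Lambda$ at the integers. Both inequalities persist when $\hat\Lambda$ is replaced by its least concave majorant. The increments of that majorant form a sorted vector $v$ with $v\prec w\prec(1+\eta)v$, and $v$ depends only on the sequence $(n_l)$. Listing these vectors for all admissible sequences and normalizing them gives $\mathcal V$.\qed

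\begin{thebibliography}{99}
\bibitem{AHY} P.~K. Agarwal, S. Har-Peled, and H. Yu. Robust shape fitting via peeling and grating coresets. \emph{Discrete Comput. Geom.}, 39, 2008.
\bibitem{BHV} A. Ben-Tal, D. den Hertog, and J.-P. Vial. Deriving robust counterparts of nonlinear uncertain inequalities. \emph{Math. Program.}, 149, 2015.
\bibitem{book} A. Ben-Tal, L. El Ghaoui, and A. Nemirovski. \emph{Robust Optimization}. Princeton University Press, 2009.
\bibitem{BNR} A. Ben-Tal, A. Nemirovski, and C. Roos. Robust solutions of uncertain quadratic and conic-quadratic problems. \emph{SIAM J. Optim.}, 13, 2002.
\bibitem{BO} Y. Berstein and S. Onn. Nonlinear bipartite matching. \emph{Discrete Optim.}, 5, 2008.
\bibitem{BC} D. Bertsimas and M.~S. Copenhaver. Characterization of the equivalence of robustification and regularization in linear and matrix regression. \emph{European J. Oper. Res.}, 270, 2018.
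\bibitem{BHPZ} D. Bertsimas, D. den Hertog, J. Pauphilet, and J. Zhen. Robust convex optimization: A new perspective that unifies and extends. \emph{Math. Program.}, 200, 2023.
\bibitem{BGK} A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lov\'asz, and M. Simonovits. Deterministic and randomized polynomial-time approximation of radii. \emph{Mathematika}, 48, 2001.
\bibitem{Bron} E.~M. Bronshtein. $\eps$-entropy of convex sets and functions. \emph{Siberian Math. J.}, 17, 1976.
\bibitem{CS} D. Chakrabarty and C. Swamy. Approximation algorithms for minimum norm and ordered optimization problems. In \emph{Proc. STOC}, 2019. arXiv:1811.05022.
\bibitem{Dadush} D. Dadush. A deterministic polynomial space construction for $\eps$-nets under any norm. Preprint, 2013.
\bibitem{EL} L. El Ghaoui and H. Lebret. Robust solutions to least-squares problems with uncertain data. \emph{SIAM J. Matrix Anal. Appl.}, 18, 1997.
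\bibitem{GPT} J. Gouveia, P.~A. Parrilo, and R.~R. Thomas. Lifts of convex sets and cone factorizations. \emph{Math. Oper. Res.}, 38, 2013.
\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz, and A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{KTR} J. Kim, M. Tawarmalani, and J.-P.~P. Richard. Convexification of permutation-invariant sets and an application to sparse PCA. arXiv:1910.02573, 2019.
\bibitem{LL} J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. \emph{Israel J. Math.}, 55, 1986.
\bibitem{MBHM} A. Marandi, A. Ben-Tal, D. den Hertog, and B. Melenberg. Extending the scope of robust quadratic optimization. arXiv:1909.01762, 2019.
\bibitem{Maroti} A. Mar\'oti. On the orders of primitive groups. \emph{J. Algebra}, 258, 2002.
\bibitem{MOA} A.~W. Marshall, I. Olkin, and B.~C. Arnold. \emph{Inequalities: Theory of Majorization and Its Applications}. Springer, second edition, 2011.
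\bibitem{MGH} A. Mittal, C. Gokalp, and G.~A. Hanasusanto. Robust quadratic programming with mixed-integer uncertainty. \emph{INFORMS J. Comput.}, 32, 2020.
\bibitem{MVV} K. Mulmuley, U.~V. Vazirani, and V.~V. Vazirani. Matching is as easy as matrix inversion. \emph{Combinatorica}, 7, 1987.
\bibitem{PP} N. Pelleriti and S. Pokutta. Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578, 2026.
\bibitem{XCM} H. Xu, C. Caramanis, and S. Mannor. Robust regression and Lasso. \emph{IEEE Trans. Inform. Theory}, 56, 2010.
\end{thebibliography}
\end{document}
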